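# The Critical Norm for Approximate Value Iteration on Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate Value Iteration (AVI) relies on a supervised learner whose errors are small in some $L_p$-norm. We determine which $p$ is needed when the problem discretizes a controlled diffusion with ellipticity ratio $K$ in dimension $d$. If $d\le2$ or $K\ge(2d-1)^2$, the critical exponent is
$$p^*=1+d\,\frac{\sqrt K-1}{\sqrt K+1}.$$
For $p>p^*$ the classical $L_\infty$ error bounds hold in $L_p$-norm, up to a constant independent of the mesh and of the discount factor. For $p<p^*$ there is no such constant. The proof also gives the sharp exponent in Krylov's parabolic maximum principle.

## 1 Introduction

The **AVI algorithm** for a *Markov Decision Problem* (MDP) produces functions
$$V_{n+1}=\mathcal TV_n-\varepsilon_n, \tag{1}$$
where $\mathcal T$ is the Bellman operator and $\varepsilon_n$ is the error made by a supervised learner. Since learners minimize average losses, Munos (2004) bounded the performance of AVI by the $L_1$ or $L_2$-norm of $\varepsilon_n$. His main class of examples consists of MDPs with local transitions in $\mathbb R^d$, such as discretizations of continuous Markov processes.

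For these examples, the constant in his bound diverges as the mesh is refined. This leaves open whether an average loss is really an adequate substitute for a uniform one. We answer this question for non-degenerate diffusions. There is a critical exponent, which depends on how much the noise can vary. The absolute loss is always below it. The squared loss is always above it in dimension 1, and crosses it at $K=9$ in dimension 2 and at $K=4$ in dimension 3.

Let $X$ be a set of $N$ states, with finitely many actions and a discount factor $\gamma\in[0,1)$. We write $P^\pi$ and $V^\pi$ for the transition matrix and the value of a policy $\pi$, and $V^*$ for the optimal value. Let $\pi_n$ be greedy w.r.t. $V_n$. Following Scherrer and Lesner (2012), we also consider the non-stationary policy $\bar\pi_n$ that plays $\pi_{n-1},\dots,\pi_0$ in turn and is arbitrary afterwards. Norms on $X$ use the uniform distribution: $\|u\|_p=(N^{-1}\sum_x|u(x)|^p)^{1/p}$, for $1\le p<\infty$.

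Section 2 recalls earlier results and Section 3 defines the MDPs. Section 4 gives bounds for diffusions, which Section 5 applies to AVI. Theorem 2 is the main result, and the proofs are in the Appendix.

## 2 Known approximation results

If $\|\varepsilon_n\|_\infty\le\varepsilon$, the asymptotic errors of $V_n$, $V^{\bar\pi_n}$ and $V^{\pi_n}$ are at most
$$\frac{\varepsilon}{1-\gamma},\qquad \frac{2\varepsilon}{1-\gamma},\qquad \frac{2\gamma\varepsilon}{(1-\gamma)^2} \tag{2}$$
respectively (Bertsekas & Tsitsiklis, 1996; Scherrer & Lesner, 2012). In $L_p$-norm, such bounds are multiplied by a concentrability coefficient. For local MDPs this factor is of order $(1-\gamma)^{-2d/p}$ in (Munos, 2004), and $(1-\gamma)^{-d/p}$ with the coefficients of (Munos, 2007). Farahmand et al. (2010) use moments of density ratios instead of their suprema, and these moments remain to be estimated.

The continuous counterpart is *Krylov's estimate* for a non-degenerate Itô process:
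$$\mathbb E\int_0^1|f(X_t,t)|\,dt\le C\|f\|_{L_p(\mathbb R^{d+1})}. \tag{3}$$
It holds for $p=d+1$ (Krylov, 1976; Tso, 1985), and has discrete versions (Kuo & Trudinger, 1998). It also holds for $p>d+1-\eta$, with an unspecified $\eta>0$ depending on the ellipticity (Fabes & Stroock, 1984; Crandall et al., 1998). Related counterexamples for $d=1$ are given in (Krylov, 2016). To our knowledge, the sharp exponent was not known in any dimension.

For time-independent problems, the corresponding question was raised by Pucci (1966). Astala et al. (2006) solved it in the plane, where the exponent is $2K/(K+1)<2$. See Kuo and Trudinger (2007) for integer exponents in higher dimensions. The errors of AVI change at every iteration, and we will see that this raises the exponent.

## 3 Diffusive MDPs

**Hypothesis 1** *The states are points of a flat torus of dimension $d$ and side larger than $2r$, with at most $\delta$ states in any unit cube. For every state and action, the displacement $\xi\in\mathbb R^d$ to the next state satisfies*
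$$|\xi|\le r,\qquad |\mathbb E\,\xi|\le B\sqrt{1-\gamma},\qquad \lambda I\preceq\tfrac12\mathbb E\,\xi\xi^\top\preceq K\lambda I,$$
*where $\lambda>0$ and $K>1$.*

Locality and bounded density are the conditions of Lemma 3 in (Munos, 2004). The torus avoids boundary conditions. The moment conditions describe a consistent Markov chain approximation of a diffusion (Kushner & Dupuis, 2001), with the mesh $h$ as unit of length and $1-\gamma$ of order $h^2$. Actions may affect both the drift and the covariance. No regularity in the state is required of the transitions or of the rewards.

We define
$$p^*(K)=1+d\,\frac{\sqrt K-1}{\sqrt K+1},\qquad p_\tau=\frac{\tau}{\tau+d}+\frac{dK}{K+\tau+d-1},\qquad \underline p(K)=\sup_{\tau>0}p_\tau .$$
The function $p_\tau$ increases until $\tau=\sqrt K+1-d$ and then decreases. Hence $\underline p=p^*$ if $K\ge(d-1)^2$, and $\underline p=dK/(K+d-1)$ otherwise.

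We call $(K,p)$ **admissible** if one of the following holds:

- (a) $p>\max(d,p^*(K))$;
- (b) $d=2$ and $p>p^*(K)$;
- (c) $d=3$, $K<4$ and $p\ge2$.

Note that $p^*\ge d$ exactly when $K\ge(2d-1)^2$. An admissible pair remains so when $K$ is slightly increased.

## 4 Bounds for diffusions

For a symmetric matrix $Y$ of size $d+1$, let $\Delta_j(Y)=\det Y$ if $Y$ has at most $j$ negative eigenvalues, and $\Delta_j(Y)=0$ otherwise. These functions are locally Lipschitz. For a unit vector $e\in\mathbb R^d$ let $S_e=\mathrm{diag}(ee^\top,1)$, and write $\mathbb E_e$ for the average over the sphere.

For $d<q<d+1$ and $\alpha=d+1-q$, set
$$U_q(Y)=\alpha(1-\alpha)\,\mathbb E_e\int_0^\infty\big[\Delta_1(Y)-\Delta_1(Y-sS_e)\big]s^{-1-\alpha}\,ds .$$
For $1<q<2$, and $Y$ equal to zero or having a positive eigenvalue, set
$$G_q(Y)=\int_0^\infty\big[\Delta_0(sI-Y)-s^{d+1}+s^d\,\mathrm{tr}\,Y\big]s^{q-d-2}\,ds .$$
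Both are homogeneous of degree $q$. The function $U_q$ is continuous, since $\Delta_1(Y-sS_e)=0$ for $s>|Y|$.

We write $\langle\cdot\rangle$ for the mean of a periodic function of $(x,t)$, and $C^{2,1}$ for the functions with two continuous derivatives in $x$ and one in $t$.

**Lemma 1** *Let $u\in C^{2,1}$ be periodic in all variables, and $Y=I+\mathrm{diag}(D^2u,u_t)$. Then*
$$\langle U_q(Y)^+\rangle\ge U_q(I).$$
*If $\lambda_{\max}(Y)\ge c|Y|$ everywhere for some $c>0$, then also $\langle G_q(Y)\rangle\ge G_q(I)$.*

Determinants restricted by their index come from Šverák (1992). Integrating such functions over a scale is how Baernstein and Montgomery-Smith (1997) represent the function of Burkholder (1984). The second inequality rests on the Krylov–Tso argument. The first is the main new step: it counts mountain passes as well as minima.

Now let
$$F(z,M)=z+\min\{\mathrm{tr}(AM):\lambda I\preceq A\preceq K\lambda I\}.$$

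**Lemma 2** *Let $(K,p)$ be admissible. There exist $q\in(1,p)$, positive constants $\lambda,m,C$, and $\Phi\in\{U_q^+,G_q\}$, such that $\Phi(I)>0$ and*
$$\Phi(\mathrm{diag}(M,z))\le C\,F(mz,M)^q\quad\text{whenever }F(mz,M)\ge0 .$$

By a *controlled diffusion* we mean a process $dX_t=b_t\,dt+\sqrt{2A_t}\,dB_t$ with progressively measurable coefficients such that $|b_t|\le B$ and $\lambda I\preceq A_t\preceq K\lambda I$.

**Theorem 1** *Let $(K,p)$ be admissible. For $f\ge0$ on (torus)$\,\times\,\mathbb R$, let*
$$w(x,t)=\sup\,\mathbb E\int_0^\infty e^{-s/2}f(X_s,t+s)\,ds,$$
*the supremum being over controlled diffusions with $X_0=x$. Then*
$$\sup_t\|w(\cdot,t)\|_{L_p}\le C\sup_t\|f(\cdot,t)\|_{L_p}, \tag{4}$$
*with $C=C(d,p,K,\lambda,B)$. If also $p>1+d/2$, then (3) holds for all controlled diffusions.*

*Conversely, (3) fails whenever $p<\max(\underline p(K),1+d/2)$.*

Thus, when $d\le2$ or $K\ge(2d-1)^2$, the sharp exponent in Krylov's estimate is $\max(p^*,1+d/2)$.

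## 5 Approximation results in $L_p$-norm

In this section $C$ depends only on $d,p,K,\lambda,B,r,\delta$, and in particular not on $N$ or $\gamma$. We first transfer (4) to MDPs.

**Lemma 3** *Assume Hypothesis 1, and let $(K,p)$ be admissible. For any transition matrices $P_0,P_1,\dots$ of policies and any functions $g_k\ge0$,*
$$\Big\|\sum_{k\ge0}\gamma^kP_0\cdots P_{k-1}g_k\Big\|_p\le\frac C{1-\gamma}\sup_k\|g_k\|_p .$$

**Theorem 2** *(i) Assume Hypothesis 1, and let $(K,p)$ be admissible. If $\|\varepsilon_n\|_p\le\varepsilon$ for all $n$, then*
$$\limsup_{n}\big(\|V^*-V_n\|_p+\|V^*-V^{\bar\pi_n}\|_p\big)\le\frac{C\varepsilon}{1-\gamma}, \tag{5}$$
$$\limsup_{n}\|V^*-V^{\pi_n}\|_p\le\frac{C\varepsilon}{(1-\gamma)^2}. \tag{6}$$

*(ii) Let $1\le p<\underline p(K)$. There is $c>0$ with the following property. For every $\eta>0$, there are an MDP satisfying Hypothesis 1, with constants independent of $\eta$, and a sequence (1) with $\sup_n\|\varepsilon_n\|_p\le\eta(1-\gamma)$, such that for all large $n$,*
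$$\min\big(\|V^*-V_n\|_1,\ \|V^*-V^{\bar\pi_n}\|_1,\ \|V^*-V^{\pi_n}\|_1\big)\ge c .$$

*In particular, if $d\le2$ or $K\ge(2d-1)^2$, then (5) holds for all $p>p^*$ and fails for all $p<p^*$.*

The bounds (5) and (6) are those of (2), up to a constant. If the learner samples from a distribution that is at least $\rho$ times the uniform one, they hold with the additional factor $\rho^{-1/p}$.

### 5.1 Which loss should the learner use?

Since $\underline p(K)>1$, the absolute loss never guarantees (5). The loss $|\cdot|^{d+1}$ always does, and no smaller power works for all $K$. For least squares, Theorem 2 gives:

| Dimension | (5) holds in $L_2$ | (5) fails in $L_2$ |
|---|---|---|
| 1 | every $K$ | never |
| 2 | $K<9$ | $K>9$ |
| 3 | $K<4$ | $K>4$ |

The positive entries agree with conditions of the type introduced by Cordes (1956). The failure in dimension 2 has no analogue in the time-independent theory.

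### 5.2 Illustration on a lattice walk

The MDP of part (ii) is a symmetric nearest-neighbour walk whose actions select the jump rates. The learner overestimates the value on a small set that moves with $n$. Greedy policies then concentrate the walk on this set, by varying the rates alternately in space and in time.

The construction is a space-time version of the staircase laminates of Faraco (2003) and Astala et al. (2008). For $v=(v_0,\dots,v_d)$, let
$$F_0(v)=v_0+\sum_{i\ge1}\min(v_i,Kv_i),$$
and let $Q=(0,1)^{d+1}$.

**Lemma 4** *Let $\tau>0$, $1\le p<p_\tau$ and $\theta=\min(1,\tau/K)$. For every $\eta>0$ there is $\varphi\in C_c^\infty(Q)$ such that $v=(\tau+\varphi_t,\varphi_{x_1x_1},\dots,\varphi_{x_dx_d})$ satisfies*
$$\|\varphi\|_\infty\le\eta,\qquad\|F_0(v)\|_{L_p(Q)}\le\eta,\qquad\mathrm{vol}\{(x,t)\in Q:|v_1|<\theta\}\le\eta .$$

## 6 Conclusion

On discretized diffusions, accuracy on average can replace uniform accuracy at the cost of a constant, provided the exponent of the loss exceeds a critical value. Theorem 2 identifies this value for $d\le2$, and for $K\ge(2d-1)^2$ in every dimension.

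Some cases remain open. For $d\ge3$ and $K<(2d-1)^2$, we only place the critical value between $\underline p(K)$ and $d$, with the improvement (c). We do not treat the endpoint $p=p^*$, and we do not claim that (6) is sharp.

## A Appendix: proof of the results

**Proof of Lemma 1.** It suffices to show, for $\varphi\in C_c^\infty(Q)$ and $Y=I+\mathrm{diag}(D^2\varphi,\varphi_t)$, that
$$\int_QU_q(Y)^+\ge U_q(I),\qquad\int_Q\Delta_0(sI-Y)\ge(s-1)^{d+1}\quad(s>1). \tag{7}$$
Indeed, for smooth periodic $u$, apply (7) to $\varphi=\zeta\,j^{-2}u(jx,j^2t)$ with a cutoff $\zeta$. Letting $j\to\infty$ and then $\zeta\uparrow1$ gives (7) for periodic means. Mollification extends this to $u\in C^{2,1}$.

The inequality for $G_q$ then follows by integrating in $s$, since $\Delta_0\ge0$ and $\langle\mathrm{tr}\,Y\rangle=d+1$. Fubini's theorem applies because the bracket defining $G_q$ is $O(\min(s^d|Y|,s^{d-1}|Y|^2))$ when $\lambda_{\max}(Y)\ge c|Y|$.

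*A family of Morse functions.* Fix $\beta>0$ and put $T=e^{\beta t}$. Choose a smooth $\kappa$ on $(0,\infty)$ with $\kappa''>0$, $\kappa(0+)=+\infty$, and $\kappa(T)=\beta^{-1}T\log T$ for $T\ge1$. Let $S'$ be $ee^\top$ or $I$, and $S=\mathrm{diag}(S',1)$. For $s\ge0$, $s\ne1$, and $(y,c)\in\mathbb R^{d+1}$, define
$$Z_{s,y,c}(x,t)=T\Big[\varphi(x,t)+\tfrac12x^\top(I-sS')x-y\cdot x-c\Big]+(1-s)\kappa(T).$$

Put $\xi=\sqrt T\,(x-(I-sS')^{-1}y)$. Off the support of $\varphi$, we have
$$Z_{s,y,c}=\tfrac12\xi^\top(I-sS')\xi+(1-s)\kappa(T)-c'T$$
for a constant $c'$. The function of $T$ here is proper and strictly convex or concave. It can be written as a constant $\pm\,\xi_0^2$, where $T\mapsto\xi_0$ is a diffeomorphism onto $\mathbb R$. So in the global coordinates $(\xi,\xi_0)$, $Z_{s,y,c}$ equals a constant plus a non-degenerate quadratic form outside a compact set. This form has index $0$ if $s<1$, and index $1+\mathrm{rank}\,S'\ge2$ if $s>1$.

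Each point $P=(x,t)$ is critical for exactly one parameter $(y,c)=\Psi_s(P)$. For $\varphi=0$ this map is a diffeomorphism $\Psi_s^0$, and $\Psi_s=\Psi_s^0$ off the support of $\varphi$. On $Q$, with $w=\varphi+\frac12x^\top(I-sS')x+(1-s)t$,
$$\Psi_s=(\nabla w,\ w+w_t/\beta-x\cdot\nabla w).$$
Differentiating shows that the Jacobian of $\Psi_s$ on $Q$ is $\det(Y_\beta-sS)$, where
$$Y_\beta=I+\begin{pmatrix}D^2\varphi&\beta^{-1/2}\nabla\varphi_t\\ \beta^{-1/2}\nabla\varphi_t^\top&\varphi_t+\varphi_{tt}/\beta\end{pmatrix}.$$
The Hessian of $Z_{s,\Psi_s(P)}$ at $P$ is $T\begin{pmatrix}D^2w&\nabla w_t\\ \nabla w_t^\top&\beta w_t+w_{tt}\end{pmatrix}$, which is congruent to $Y_\beta-sS$.

By Sard's theorem, for almost every $(y,c)$ there are finitely many critical points, all non-degenerate. As a function of $(y,c)$, a critical value has gradient $-T(x,1)$, which determines the critical point. Hence the critical values are distinct for almost every $(y,c)$.

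*The second inequality.* Take $S=I$ and $s>1$. Then $Z_{s,y,c}$ has a global maximum. It lies in $Q$ if $(y,c)\in\Psi_s^0(Q)$, as there is then no critical point outside $Q$. The area formula gives
$$\int_Q\Delta_0(sI-Y_\beta)\ge\mathrm{vol}\,\Psi_s^0(Q)=(s-1)^{d+1},$$
and we let $\beta\to\infty$.

*Counting mountain passes.* Now take $S=S_e$. Let $P$ be a non-degenerate critical point of index 1 of a function $Z$, and $v$ a direction in which the Hessian is negative. We call $P$ *separating* if, for small $\rho>0$, the points $P\pm\rho v$ lie in different components of $\{Z<Z(P)\}$. This does not depend on $v$.

Let $\Sigma_s$ be the set of $P\in Q$ that are non-degenerate minima or separating points of $Z_{s,\Psi_s(P)}$. It is a Borel set, because being a non-separating point of index 1 is an open condition.

We follow the number of components of a sublevel set as the level rises (Milnor, 1963). The usual deformation argument applies because the function is a non-degenerate quadratic outside a compact set. A minimum adds one component, a separating point removes one, and the other critical points leave the number unchanged. At very high levels there is one component. At very low levels there is none if $s<1$, and one if $s>1$.

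So the number of minima minus the number of separating points is $\mathbf 1_{s<1}$. There is a critical point outside $Q$ exactly when $(y,c)\notin\Psi_s^0(Q)$. It is a minimum if $s<1$ and has index 2 if $s>1$. The signed count within $Q$ is therefore $\mathbf 1_{s<1}\mathbf 1_{\Psi_s^0(Q)}(y,c)$. By the area formula,
$$\int_{\Sigma_s}\det(Y_\beta-sS_e)=\mathbf 1_{s<1}(1-s)^2=\Delta_1(I-sS_e). \tag{8}$$

*Monotonicity.* The set $\Sigma=\Sigma_0\cup\{\det Y_\beta=0\}$ does not depend on $e$. We claim that $\Sigma_s\subset\Sigma$.

Let $P\in\Sigma_s$ with $\det Y_\beta(P)\ne0$. Since $Y_\beta\succeq Y_\beta-sS_e$, the only case to consider is when both matrices have index 1. Let $Z_s^P$ be $Z_{s,\Psi_s(P)}$ minus its value at $P$. Then
$$Z_0^P-Z_s^P=s\Big[\tfrac T2\big(e\cdot(x-x_P)\big)^2+\kappa(T)-\kappa(T_P)-\kappa'(T_P)(T-T_P)\Big]\ge0 .$$
A negative direction $v$ for $Z_0^P$ is also one for $Z_s^P$. The points $P\pm\rho v$ lie in different components of $\{Z_s^P<0\}$, hence of the smaller set $\{Z_0^P<0\}$. Thus $P\in\Sigma_0$, which proves the claim.

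On $\Sigma\setminus\Sigma_s$, the matrix $Y_\beta-sS_e$ is not positive definite, so $\Delta_1(Y_\beta-sS_e)\le0$ there. Using (8) at $0$ and at $s$, we obtain
$$\int_\Sigma\big[\Delta_1(Y_\beta)-\Delta_1(Y_\beta-sS_e)\big]\ge\Delta_1(I)-\Delta_1(I-sS_e).$$
The integrand is $O(\min(s,1))$. Integrating in $s$ and $e$ gives $\int_\Sigma U_q(Y_\beta)\ge U_q(I)$. Taking positive parts and letting $\beta\to\infty$ proves (7). □

**Proof of Lemma 2.** Write $Y=\mathrm{diag}(M,z)$ and $F=F(mz,M)$. In each case we will choose $\omega>\sqrt K$ and set $\lambda=\omega/\sqrt K$, so that $1<\lambda<K\lambda<\omega^2$. Let
$$\hat F=mz+\mathrm{tr}\,M^+-\omega^2\,\mathrm{tr}\,M^- .$$
Then $F\ge\hat F+c|M|$, and therefore
$$\hat F\ge0\ \Longrightarrow\ |Y|\le CF. \tag{9}$$
By homogeneity, it is enough in the first two cases to show that $F\ge0$ and $\Phi(Y)>0$ imply $\hat F\ge0$.

*Case (a).* Choose $\max(d,p^*)<q<\min(p,d+1)$, and set
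$$\vartheta=\frac\alpha{2-\alpha},\qquad m=\frac d\vartheta>d,\qquad\omega=m+d-1=\frac{2d}\alpha-1>\sqrt K .$$
We show that $U_q(Y)\le0$ when $\hat F<0$. By continuity we may assume that $Y$ is invertible. It is not positive definite, and $U_q(Y)=0$ if it has at least two negative eigenvalues. So assume it has exactly one.

Let $b$ be the value of $s$ beyond which $Y-sS_e$ has at least two negative eigenvalues. With $w=e^\top M^{-1}e$, write
$$\det(Y-sS_e)=\det M\,(z-s)(1-sw)=\det Y\,(1-s/b)(1-sb').$$
Direct integration shows that the contribution of $e$ to $U_q(Y)$ is
$$\det Y\cdot b^{-\alpha}(1+\vartheta bb'). \tag{10}$$
The same computation gives $U_q(I)=1+\vartheta$.

Suppose first that $z<0$ and $M\succ0$. Then $b=1/w\le e^\top Me$ and $b'=1/z$. By Chebyshev's inequality for oppositely monotone functions of $b$,
$$U_q(Y)=\det M\ \mathbb E_e\big[b^{-\alpha}(z+\vartheta b)\big]\le\det M\ \mathbb E_e[b^{-\alpha}]\ \hat F/m\le0 .$$

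Otherwise, we may normalize $z=1$, and $M$ has eigenvalues $\lambda_1,\dots,\lambda_{d-1}>0$ and $-\theta<0$. By (10), $U_q(Y)=\det M\ \mathbb E_e[1+\vartheta H(w)]$, where
$$H(w)=w\quad(w\le1),\qquad H(w)=\frac{w^\alpha+\vartheta w^{\alpha-1}-1}{\vartheta}\quad(w\ge1).$$
The function $H$ is $C^1$. It is concave, since $\vartheta H''(w)=\alpha(1-\alpha)w^{\alpha-3}(1-w)$ for $w>1$. Now $w$ is a convex combination of the eigenvalues of $M^{-1}$, with weights of mean $1/d$. With $\psi(l)=H(1/l)$, Jensen's inequality gives
$$m\,\mathbb E_e[1+\vartheta H(w)]\ge m+\sum_i\psi(\lambda_i)-1/\theta. \tag{11}$$

We have $(1+\psi(l))(1+l)\ge4$ for all $l>0$. For $l\ge1$ this holds because $\psi(l)=1/l$. For $l=1-x<1$, note that $\psi(1)=1$, $\psi'(1)=-1$ and
$$\psi''(l)=l^{-\alpha-2}\big[(2-\alpha)(1+\alpha)-\alpha(1-\alpha)l\big]\ge2 .$$
Thus $\psi(l)\ge1+x+x^2$, and the product is at least $4+x^2-x^3\ge4$.

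Split $m$ into $m-d+1$ and $d-1$ ones. The Cauchy–Schwarz inequality yields
$$\Big(m+\sum_i\psi(\lambda_i)\Big)\Big(m+\sum_i\lambda_i\Big)\ge\big(m-d+1+2(d-1)\big)^2=\omega^2 .$$
Since $\hat F<0$ means $m+\sum_i\lambda_i<\omega^2\theta$, the right side of (11) is positive. As $\det M<0$, we get $U_q(Y)\le0$.

In the two remaining cases we use the formula
$$G_q(Y)=\sum_{j=0}^{d+1}\frac{(-1)^j\sigma_j(Y)\,b^{q-j}}{j-q},\qquad b=\lambda_{\max}(Y), \tag{12}$$
where $\sigma_j$ is the $j$-th elementary symmetric function of the eigenvalues. On the cone $\{F\ge0\}$ we have $b\ge c|Y|$, so $G_q$ is continuous there.

*Case (b).* We may assume $p^*<2$, since otherwise (a) applies. Choose $p^*<q<\min(p,2)$. Define $\omega\in(\sqrt K,3)$ by $q=(3\omega-1)/(\omega+1)$, and let $m=(3\omega-1)/2$. Then $m\le\omega^2$ and $m(m+1)\ge2\omega^2$.

Normalize $b=1$, and write the other two eigenvalues of $Y$ as
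$$\frac{(\omega+1)\nu_i-2}{\omega-1},\qquad\nu_i\le1 .$$
Substitution in (12) shows that $G_q(Y)$ is a positive multiple of $m\nu_1\nu_2-1$. In particular $G_q(I)>0$.

Suppose that $F\ge0$ and $m\nu_1\nu_2>1$. If both $\nu_i$ were negative, two eigenvalues would be below $-1$. This would give $F<0$, as is seen by taking $A=\lambda I$ if $z<0$, and $A=K\lambda I$ if $z=1$. So both $\nu_i$ are positive.

Give the weight $m$ to $z$, the weight $1$ to nonnegative eigenvalues of $M$, and the weight $\omega^2$ to negative ones. Let $a_0$ be the weight of the largest eigenvalue and $a_1,a_2$ the other two. Then
$$L:=(\omega-1)\hat F=(\omega-1)a_0-2(a_1+a_2)+(\omega+1)(a_1\nu_1+a_2\nu_2).$$
Up to symmetry, the possibilities for $(a_0,a_1,a_2)$ are the following.

- $(1,m,a)$ with $a\in\{1,\omega^2\}$. Here $m\nu_1+a\nu_2>2\sqrt a$, so $L>-2(\sqrt a-1)(\sqrt a-\omega)=0$.
- $(m,1,1)$. All eigenvalues are nonnegative, so $L>0$.
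- $(m,1,\omega^2)$. As $\nu_1\le1\le\omega^2/m$, we have $\nu_1+\omega^2\nu_2>1+\omega^2/m$. So $L>(\omega-1)(m+1-2\omega^2/m)\ge0$.
- $(m,\omega^2,\omega^2)$. Here $\nu_1+\nu_2>2/\sqrt m\ge4/(m+1)$. So $L>(\omega-1)(m-2\omega^2/(m+1))\ge0$.

*Case (c).* Take $\omega=2$ and $m=3$. In $\mathbb R^4$, the circular cone $\{\sigma_1\ge0,\sigma_2\ge0\}$ has dual cone $\{a:\sum_ia_i\ge\sqrt3\,|a|\}$. The latter contains $(3,a_1,a_2,a_3)$ for all $a_i\in\{1,4\}$. So $\hat F\ge0$ on the former cone.

By (9), $F>0$ at the nonzero points of this cone, and by superadditivity $F<0$ at their opposites. Hence $\sigma_2<0$ on $\{F=0,|Y|=1\}$. By (12), $(2-q)G_q\to\sigma_2$ uniformly on $\{F\ge0,|Y|=1\}$ as $q\uparrow2$. For $q$ close to 2 we thus have $G_q(I)>0$, and $G_q<0$ on $\{F=0,|Y|=1\}$. Compactness gives the result. □

**Proof of Theorem 1.** We use two classical results (Krylov, 1987).

- The *Evans–Krylov theorem*: uniformly parabolic Bellman equations with smooth periodic data have $C^{2,1}$ solutions, with interior Hölder estimates on these derivatives.
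- The *Krylov–Safonov estimates*, namely the interior Hölder estimate and the Harnack inequality. We need the latter in this form: if $w\ge0$ is 4-periodic in $x$ and solves $w_t+\mathrm{tr}(A(x,t)D^2w)=0$ for $t<1/2$, with measurable $\lambda I\preceq A\preceq K\lambda I$, then $\max w(\cdot,0)\le C\min w(\cdot,-1)$.

After a dilation of space, $\lambda$ is the constant of Lemma 2. Take $q$ and $m$ from that lemma.

*The periodic problem.* Let $f\ge0$ be smooth and 4-periodic in all variables. For each $s\ge0$ there are a constant $\tau(s)$ and a periodic $u\in C^{2,1}$ with
$$F(\tau(s)+u_t,\ sI+D^2u)=f .$$
This is the standard cell problem. It is solved by a vanishing discount: the Hölder estimate on large cylinders and periodicity bound the oscillation of the discounted solutions, and the Evans–Krylov estimate gives compactness.

Comparing two solutions at the extrema of their difference gives, for $s<s'$,
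$$d\lambda(s'-s)\le\tau(s)-\tau(s')\le dK\lambda(s'-s).$$
If $\tau(0)>0$, there is therefore $s>0$ with $\tau(s)=ms$, and $\tau(0)\le(m+dK\lambda)s$. Apply Lemmas 1 and 2 to $u(x,t/m)/s$, for the corresponding $u$. We get $\Phi(I)\le C\langle f^q\rangle/s^q$, so
$$\tau(0)\le C\langle f^q\rangle^{1/q}. \tag{13}$$

*A local estimate.* Let $f\ge0$ be smooth and supported in (cube of side 2)$\,\times(1/2,3)$, and extend it 4-periodically. Solve
$$w_t+\max_A\mathrm{tr}(AD^2w)+f\mathbf 1_{t>0}=0\quad(t<3),\qquad w(\cdot,3)=0 .$$
If $u$ solves the cell problem for $s=0$, the comparison principle gives $w\le\max u(\cdot,3)-u+\tau(0)(3-t)$. Hence $\min w(\cdot,-1)\le4\tau(0)$.

By Harnack's inequality, (13) and Itô's formula, every controlled diffusion without drift satisfies
$$\mathbb E\int_1^2(f\mathbf 1_E)(X_t,t)\,dt\le C\|f\|_{L_q(E\times[1,2])}$$
for every unit cube $E$. The passage from smooth to Borel $f$ is by duality for the occupation measure.

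Now allow a drift, and let $X_0=x$. The Girsanov density on $[0,2]$ has bounded moments of every order. Without drift, the probability of visiting $E$ by time 2 is at most $Ce^{-c\,\mathrm{dist}(x,E)^2}$. Apply the last estimate to $f^{p/q}$, use Hölder's inequality, and sum over the cubes. This gives
$$\mathbb E\int_1^2f(X_t,t)\,dt\le C\Big(\int_1^2\!\!\int_{\mathbb R^d} f(y,t)^pe^{-|y-x|}\,dy\,dt\Big)^{1/p}. \tag{14}$$

*Summation over scales.* For $\rho\le1$, parabolic scaling of (14) gives
$$\mathbb E\int_{\rho^2}^{2\rho^2}f(X_t,t)\,dt\le C\rho^2\Big(\rho^{-d-2}\int_{\rho^2}^{2\rho^2}\!\!\int f^pe^{-|y-x|/\rho}\,dy\,dt\Big)^{1/p}.$$
Summing over $\rho^2=2^{-j}$ proves (3) when $p>1+d/2$.

For $k\ge2$, apply (14) conditionally at time $k-1$. Since $\mathbb E\,e^{|X_{k-1}-x|/k}\le C$,
$$\mathbb E\int_k^{k+1}f(X_t,t)\,dt\le C\Big(\int_k^{k+1}\!\!\int f^pe^{-|y-x|/k}\,dy\,dt\Big)^{1/p}.$$
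The right sides of these two bounds do not depend on the control. Their $L_p$-norms in $x$ are at most $C\rho^2$ and $Ck^{d/p}$ times $\sup_t\|f(\cdot,t)\|_{L_p}$. Summing with the discount proves (4).

*The converse.* For $p<1+d/2$, (3) fails for Brownian motion, by scaling. For $p<p_\tau$, take $\lambda=1$ and extend the function $\varphi$ of Lemma 4 periodically. Choose a smooth diagonal $A(x,t)$, with $I\preceq A\preceq KI$, such that
$$\tau+\varphi_t+\mathrm{tr}(AD^2\varphi)\le f:=|F_0(v)|+\eta .$$
Start the diffusion at the origin, and stop it at time 1 or when it leaves a ball $E$. The ball can be fixed, independently of $A$, so that the mean stopping time is at least $1/2$. Itô's formula gives $\mathbb E\int_0^1f\mathbf 1_E\,dt\ge\tau/2-2\eta$, whereas $\|f\|_{L_p(E\times[0,1])}\le C\eta$. □

**Proof of Lemma 3.** We mollify a continuous supersolution, in the spirit of Krylov (1997). We may assume $\gamma\ge1/2$, after increasing $\gamma$ and $B$ if necessary. Normalize $\sum_xg_k(x)^p\le1$ and put $h=\sqrt{1-\gamma}$.

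Choose $\lambda'<\lambda$ and $K'$ such that $K'\lambda'>K\lambda$ and $(K',p)$ is admissible. For a fixed smooth bump $\zeta\ge0$ with $\zeta(0)=1$, let
$$f(y,t)=\sum_{k,x}g_k(x)\,\zeta\big(y/h-x,\ t/h^2-k\big)$$
on the torus scaled by $h$. By the density condition, $\|f(\cdot,t)\|_{L_p}\le Ch^{d/p}$.

Let $w$ be the function of Theorem 1 for the parameters $\lambda',K',2B$. By dynamic programming, for every constant pair $(A,b)$ in this larger class,
$$w_t+\mathrm{tr}(AD^2w)+b\cdot\nabla w-w/2+f\le0$$
in the sense of distributions.

Let $\bar\lambda=\lambda'(1+K')/2$ and $\nu=w/2-w_t-\bar\lambda\,\mathrm{tr}D^2w$. Then $\nu$ is a nonnegative measure. Varying $A$ around $\bar\lambda I$ shows that $|D^2w|+|w_t|\le C(\nu+w)$.

For some fixed $\eta\in(0,1/2)$, every pair $(A,b)$ of the original class is a convex combination of $(\bar\lambda I,0)$, with weight $\eta$, and a pair of the larger class. For such a pair,
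$$w_t+\mathrm{tr}(AD^2w)+b\cdot\nabla w\le w/2-\eta\nu-f/2. \tag{15}$$

For $R\ge1$, let $\varrho$ be the probability density proportional to
$$\exp\Big(-\sqrt{1+|y|^2/(Rh)^2}-\sqrt{1+t^2/(Rh)^4}\Big).$$
Put $W=\varrho*w$ and $\Theta=\varrho*(\nu+w)$. Since $|\nabla\varrho|\le\varrho/(Rh)$ and $|\varrho_t|\le\varrho/(Rh)^2$, we have
$$|D^3W|+|\nabla W_t|\le\frac{C\Theta}{Rh},\qquad|W_{tt}|\le\frac{C\Theta}{(Rh)^2}.$$
For the same reason, $W$ and $\Theta$ vary by a bounded factor over distances $O(h)$ and times $O(h^2)$.

Let $\xi$ be a displacement as in Hypothesis 1. Use Taylor's formula, together with (15) for $A=\frac12\mathbb E\,\xi\xi^\top$ and $b=\mathbb E\,\xi/h$:
$$\mathbb E\,W(y+h\xi,t+h^2)\le W+h^2\Big(\frac W2-\eta\,\varrho*\nu-\frac{\varrho*f}2+\frac{C\Theta}R\Big).$$
Fix $R$ so that $C/R\le\eta$. The right side is then at most $(1+h^2)W-h^2\varrho*f/2$.

Let $W_k(x)=W(hx,kh^2)$. Since $\gamma(1+h^2)\le1$ and $(\varrho*f)(hx,kh^2)\ge c\,g_k(x)$, we obtain
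$$\gamma P_kW_{k+1}+c'h^2g_k\le W_k .$$
By iteration, the sum in the lemma is at most $W_0/(c'h^2)$. Finally, the density condition and (4) give
$$\sum_xW_0(x)^p\le Ch^{-d}\|W(\cdot,0)\|_{L_p}^p\le C. \qquad\square$$

**Proof of Lemma 4.** We first describe a *splitting*. Suppose that $v$ equals a constant $\bar v$ on a box, and that $\bar v=\rho v^++(1-\rho)v^-$, where $v^+$ and $v^-$ differ in one coordinate only.

Add to $\varphi$ the function $\zeta\,j^{-1}g(jt)$ if this coordinate is $0$, or $\zeta\,j^{-2}g(jx_i)$ if it is $i\ge1$. Here $\zeta$ is a cutoff in the box and $g$ is periodic. Its derivative $g'$ (respectively $g''$) is a smoothed step function of mean zero, whose two values are the nonzero coordinates of $v^\pm-\bar v$.

For large $j$, the added function is uniformly small, and $v$ stays within $O(1/j)$ of the segment $[v^-,v^+]$. Moreover $v=v^+$ and $v=v^-$ on finite unions of boxes, whose relative volumes are arbitrarily close to $\rho$ and $1-\rho$.

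We always obtain $v^+$ by raising one coordinate, and $v^-$ by lowering it until $F_0(v^-)=0$. We then continue on the boxes where $v=v^+$.

Starting from $(\tau,0,\dots,0)$, raise the coordinates $1,\dots,d$ in turn to the value 1. Then perform $L$ stages, each of which multiplies the coordinates $0,\dots,d$ in turn by $1+h$. Within a stage, the proportions $\rho$ are
$$1-\frac{h\tau}{\tau+d}+O(h^2)\quad\text{for coordinate }0,\qquad 1-\frac{hK}{K+\tau+d-1}+O(h^2)\quad\text{for the others}.$$

The last boxes have volume at most about $(1-hp_\tau+O(h^2))^L$, and $F_0(v)=(1+h)^L(\tau+d)$ on them. Since $p<p_\tau$, their contribution to $\int|F_0(v)|^p$ tends to zero as $L\to\infty$, provided $h$ is small.

Fix such $h$ and $L$. The set not covered by the final boxes of any splitting can be given arbitrarily small volume, while $v$ remains bounded. At every $v^-$ we have $F_0=0$. At every $v^-$ and at the last $v^+$, either $v_1\ge1$ or $v_1\le-\tau/K$. □

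**Proof of Theorem 2.** (i) Let $e_n=V^*-V_n$, and let $\pi^*$ be optimal. We use the componentwise bounds of Munos (2004, Lemmas 1 and 2):
$$\gamma P^{\pi_n}e_n+\varepsilon_n\le e_{n+1}\le\gamma P^{\pi^*}e_n+\varepsilon_n,$$
$$0\le V^*-V^{\pi_n}\le\gamma(I-\gamma P^{\pi_n})^{-1}(P^{\pi^*}-P^{\pi_n})e_n .$$
Iterating the first line and applying Lemma 3 gives $\|e_n\|_p\le C\varepsilon/(1-\gamma)+O(\gamma^n)$. Next, (1) gives
$$V^{\bar\pi_n}-V_n=\sum_{k<n}\gamma^kP^{\pi_{n-1}}\cdots P^{\pi_{n-k}}\varepsilon_{n-1-k}+O(\gamma^n),$$
and Lemma 3 yields (5).

Each state has a bounded number of predecessors, so every $P^\pi$ is bounded in $L_p$-norm. The second line and Lemma 3 then give (6).

(ii) Choose $\tau$ with $p<p_\tau$. Take $\varphi$ from Lemma 4, with a small parameter $\eta_0$, and extend it periodically. Let $c_0=\min(\tau/2,(K-1)\theta/8)$. Let $\chi(v)$ be continuous, with $\mathbf 1_{|v_1|<\theta/2}\le\chi\le\mathbf 1_{|v_1|<\theta}$.

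The errors must be small at every iteration, so we shift the phases of different cells. On $(\mathbb R/J\mathbb Z)^d$, replace $\varphi(x,t)$ by $\varphi(x,t+\lfloor x_1\rfloor/J)$, which is still smooth. The spatial mean of a continuous function of $v$ is now a Riemann sum for its former space-time mean. So for large $J$, at every time, $|F_0(v)|^p$ and $\chi(v)$ have spatial means at most $2\eta_0^p$ and $2\eta_0$.

Let $X=(\mathbb Z/J\ell\mathbb Z)^d$ and $1-\gamma=1/(2dK\ell^2)$. An action is a vector $a$. It moves the state by each of $\pm e_i$ with probability $a_i/(2dK)$, and otherwise leaves it in place. The actions are:

- the vectors $a\in\{1,K\}^d$, with reward $0$;
- the vector $a^\circ=\frac{K+1}2(1,\dots,1)$, with reward $c_0(1-\gamma)$.

Hypothesis 1 holds with $r=1$, $B=0$, $\delta=2^d$ and $\lambda=1/(2dK)$. Clearly $V^*=c_0$.

Define $V_n(x)=\tau-\varphi(x/\ell,-n(1-\gamma))$. By Taylor's formula, as $\ell\to\infty$ and uniformly in $n$ and $x$,
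$$\gamma P^aV_n-V_{n+1}=-(1-\gamma)\Big[v_0+\sum_{i\ge1}a_iv_i-\varphi+o(1)\Big].$$
The minimum of $v_0+\sum_ia_iv_i$ over $\{1,K\}^d$ is $F_0(v)$. Its value at $a^\circ$ is $F_0(v)+\frac{K-1}2\sum_{i\ge1}|v_i|$. So for large $\ell$, the action $a^\circ$ can be greedy only where $|v_1|<\theta/2$, which is at most a fraction $3\eta_0$ of the states. Moreover
$$|\varepsilon_n|\le(1-\gamma)\big[|F_0(v)|+c_0\chi(v)+\eta_0+o(1)\big].$$
Thus $\sup_n\|\varepsilon_n\|_p\le\eta(1-\gamma)$ if $\eta_0$ is small and $\ell$ is large.

On the other hand, $V_n-V^*\ge\tau/2-\eta_0$ everywhere. Apply Lemma 3, with the admissible exponent $d+1$, to the indicators of the sets where $a^\circ$ is greedy. The mean values of $\pi_n$ and $\bar\pi_n$ are then at most $c_0\big(C\eta_0^{1/(d+1)}+\gamma^n\big)$. For small $\eta_0$ and large $n$, all three errors are at least $c_0/2$. □
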